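# Covariance Matrix Adaptation Minimizes Convex Functions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search rule behind the rank-μ CMA evolution strategy and the exponential natural evolution strategy: sample a few points from a Gaussian, rank them, and move the mean and the full covariance towards the better ones. Earlier convergence proofs for such methods concern quadratic objectives or require the covariance to stay well conditioned. We show that, with small constant learning rates and no other change, the rule finds an $\varepsilon$-minimizer in $\operatorname{poly}(d,\log(1/\varepsilon))$ evaluations for every convex function of polynomial growth that attains its minimum. For norms and for smooth strongly convex functions the bound is $\widetilde O(d^3\log(1/\varepsilon))$, with polylogarithmic dependence on the condition number. This is tight up to logarithmic factors when the covariance learning rate has the order used in CMA-ES.

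## 1 Introduction

An evolution strategy minimizes $f:\mathbb R^d\to\mathbb R$ by maintaining a Gaussian search distribution. In each generation it draws a small population, sorts it by the value of $f$, and refits the Gaussian with weights that depend only on the ranks. Strategies that adapt the full covariance are standard tools in policy search and hyperparameter tuning, because they cope with ill-conditioned and nonsmooth objectives. To our knowledge, it has been open whether they minimize general convex functions at all, let alone in polynomial time. The danger is premature convergence: the covariance may collapse in some direction before the mean has arrived.

We prove a polynomial bound for the basic rule, which is the rank-μ update of CMA-ES without evolution paths or separate step-size control. It holds for every population size $N\ge2$ and all nonconstant, nonincreasing weights. The algorithm uses no projection, eigenvalue clipping or restart. The main tool is an inequality for Gaussian moments of convex sets. It shows that the distance to the minimizer gained by contracting the covariance is paid for by the motion of the mean and the change in volume.

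## 2 Related Work

CMA-ES is due to Hansen and Ostermeier (2001), and its rank-μ update to Hansen et al. (2003). That update and the exponential natural evolution strategy, xNES (Glasmachers et al., 2010), are natural-gradient steps (Akimoto et al., 2010; Ollivier et al., 2017). Quantitative guarantees exist mainly for isotropic strategies, where the cost grows linearly with the condition number (Jägersküpper, 2006; Morinaga et al., 2024). Akimoto et al. (2022) allow an adapted covariance in an elitist strategy, provided its condition number stays bounded. For unrestricted covariance adaptation, Akimoto (2012) and Beyer (2014) analyzed idealized dynamics on quadratics. Gissler (2024) proved asymptotic linear convergence of a version of CMA-ES, including step-size control, on functions with ellipsoidal level sets. That argument is ergodic and does not give a running time. Theorems 1 and 2 give running times, with a finite population, for objectives that need not be quadratic or even smooth. Algorithms designed for the purpose use fewer evaluations, about $d^2$ (Protasov, 1996; Zhang and Li, 2024). Our question is whether the evolution strategy itself works.

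Two techniques come from convex bandits. Pairing a Mahalanobis distance with a log-determinant is standard for bandit Newton methods (Lattimore and György, 2023). Testing a convexity inequality against an affine weight is the technique of the regret-switching lemma of Bakhtiari et al. (2026). Their lemma concerns Gaussian averages of a convex function, whose Hessian is positive semidefinite. Ranking destroys both properties, so we prove a version for sets (Lemma 5).

## 3 Notation and Problem Formulation

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B(x,r)$ for the closed Euclidean ball. Let $Z\sim\mathcal N(0,I_d)$, and let $\gamma$ denote both its law and its density. The letter $C$ stands for universal constants.

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x_\star$ and minimum $f_\star$. For $\varepsilon>0$ put
$$K=\{f\le f_\star+\varepsilon\},\qquad \bar f=\max\{1,(f-f_\star)/\varepsilon\}.$$
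A generation is *successful* if one of its samples lies in $K$.

The algorithm is affine invariant in law, so we use coordinates in which the initial distribution is $\mathcal N(0,I)$. We assume that
$$|x_\star|\le d\qquad\text{and}\qquad \mathbb B(x_\star,e^{-L})\subseteq K.\tag{1}$$
The first condition says that the initial step size is not far too small. The second defines the precision $L$. For a $G$-Lipschitz function any $L\ge\log(G/\varepsilon)$ works, so an initial step size that is too large costs only a logarithm.

**Growth conditions.** We assume one of the following, for some $k\ge1$. Each defines a number $\Lambda$, in which $s$ is the selection strength defined in (3).

* **(G1)** For some matrix $B$, some $\kappa\ge1$ and all $x$,
$$\max\{1,|B(x-x_\star)|^k\}\le\bar f(x)\le\kappa\max\{1,|B(x-x_\star)|^k\}.$$
Here $\Lambda=\log\kappa+k\log(16/s)$.
* **(G2)** For all $x$, $\ \bar f(x)\le\max\{1,e^L|x-x_\star|\}^k$. Here $\Lambda=kdL$.

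Condition (G2) is polynomial growth, and covers all Lipschitz functions and all functions with Lipschitz gradient. Condition (G1) gives better bounds. Convex quadratics satisfy it with $\kappa=1$. If $f$ is $G$-Lipschitz and $K\subseteq\mathbb B(x_\star,r)$, convexity gives (G1) with $k=1$, $B=I/r$ and $\kappa=Gr/\varepsilon$. This includes minimization over a bounded convex set $\mathcal X$ through the exact penalty $f+2G\operatorname{dist}(\cdot,\mathcal X)$.

## 4 The Algorithm

The rule is specified by weights $w_1\ge\dots\ge w_N$, a scalar function $\phi$, a learning rate $\eta$ for the mean, and a learning rate $\eta\lambda$ for the covariance.

> **Algorithm 1 (rank-based covariance matrix adaptation).** Set $m_0=0$ and $\Sigma_0=I$. For $t=0,1,\dots$:
>
> 1. Draw independent $Z_1,\dots,Z_N\sim\mathcal N(0,I)$ and set $X_i=m_t+\Sigma_t^{1/2}Z_i$.
> 2. Sort so that $f(X_{(1)})\le\dots\le f(X_{(N)})$.
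> 3. Set $\hat g=\sum_iw_iZ_{(i)}$ and $\hat M=\sum_iw_i(Z_{(i)}Z_{(i)}^\top-I)$.
> 4. Set $m_{t+1}=m_t+\eta\Sigma_t^{1/2}\hat g$ and $\Sigma_{t+1}=\Sigma_t^{1/2}\phi(\eta\lambda\hat M)\Sigma_t^{1/2}$.

**The covariance update.** We require only that
$$|\phi(x)-1-x|\le2x^2\qquad\text{for }|x|\le1/4.\tag{2}$$
The choice $\phi(x)=1+x$ is the rank-μ update. The choice $\phi(x)=e^x$ is xNES with equal rates for scale and shape. If $\Sigma_{t+1}$ is not positive definite, the algorithm halts.

**The weights.** Rescaling the weights is the same as rescaling $\eta$, so we normalize $\max_i|w_i|=1/N$. We assume $w_1>w_N$ and define
$$\omega(q)=N\,\mathbb E\,w_{1+\operatorname{Bin}(N-1,q)},\qquad s=\Big(\int_0^1\sqrt{|\omega'(q)|}\,dq\Big)^2.\tag{3}$$
Thus $\omega(q)/N$ is the expected weight of a sample at quantile $q$. We have $|\omega|\le1$, $\ 0\le-\omega'\le N^2(w_1-w_N)$ and $\int|\omega'|=N(w_1-w_N)\le2$. Hence $w_1-w_N\le s\le2$. The usual weights satisfy $w_N\le0\le w_1$, and then $s\ge1/N$.

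**Computation.** A generation costs $N$ evaluations and $O(d^3+Nd^2)$ arithmetic operations. Only ranks are used, so the results also apply to strictly increasing transformations of $f$.

**Theorem 1.** *Assume (1), and either (G1) or (G2). Let $\delta\in(0,1)$, let $A$ be a sufficiently large universal constant, and set*
$$\theta=\frac s\Lambda,\quad \ell=\log\frac{AdNL}{\theta\delta},\quad \eta=\frac{\theta}{Ad\ell},\quad \lambda=\frac{\theta^2}{AdL\ell},\quad T=\Big\lceil\frac{A^3d^3L^2\ell^2}{\theta^4}\Big\rceil .\tag{4}$$
*Suppose that $L\ge\ell$, which can be arranged by increasing $L$. With probability at least $1-\delta$, one of the first $T$ generations of Algorithm 1 is successful.*

When $f$ has the same order of growth at all scales, one choice of learning rates gives a linear rate.

**Theorem 2.** *Suppose that $|x_\star|\le d$ and that, after multiplying $f$ by a constant,*
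$$|x-x_\star|^k\le f(x)-f_\star\le\kappa|x-x_\star|^k\qquad\text{for all }x,$$
*where $k\ge1$. Use (4) with $\Lambda$ as in (G1) and any $L\ge2\log\kappa+10\ell$. For every $j\ge1$, with probability at least $1-j\delta$, the first $jT$ generations contain a sample within distance $e^{-jL/2}$ of $x_\star$ and a mean within distance $e^{L-jL/2}$ of $x_\star$.*

For the usual weights and the default population size $N=O(\log d)$, we obtain the following bounds. Here $\widetilde O$ hides powers of $\ell$, and in the last row $\varepsilon$ is the distance to $x_\star$ and $\ell$ includes a term $\log\log(1/\varepsilon)$.

| Convex objective | Evaluations |
|---|---|
| polynomial growth of fixed degree | $\widetilde O(d^7L^6)$ |
| $G$-Lipschitz, $K\subseteq\mathbb B(x_\star,r)$ | $\widetilde O(d^3L^2\log^4(eGr/\varepsilon))$ |
| a norm, or smooth and strongly convex | $\widetilde O(d^3\log^5(e\kappa)\log(e\kappa/\varepsilon))$ |

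With this population size, the default covariance rate of CMA-ES is $d^{-2}$ up to powers of $\log d$ (Hansen, 2016). At such rates the last row cannot be improved beyond logarithmic factors, whatever the rate for the mean.

**Proposition 3.** *Let $f(x)=\|x-x_\star\|_\infty$ and $\varepsilon\le1/e$. Let $\phi(x)=e^x$, or let $\phi(x)=1+x$ with nonnegative weights. Suppose that $\eta\lambda\le\min\{1/2,\chi/d^2\}$ for some $\chi\ge1$. If*
$$NT\le\frac{d^3\log(1/\varepsilon)}{10^4\chi^2\log(2d)},$$
*then with probability at least $9/10$ none of the first $T$ generations is successful.*

The three results are proved in Appendices C, D and E, using the analysis of the expected update in Section 5.

## 5 The Population Update

This section bounds the expected first-order change of a potential in one generation. We use the assumptions of Theorem 1, except that $|x_\star|\le d$ is not needed. Put
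$$R=\sqrt{dL/\lambda},\qquad b=2\sqrt\ell,\qquad \beta=260\lambda bR=520\theta/\sqrt A .$$
Since $\theta\le1$ and $\ell\le L$, for large $A$ the parameters satisfy
$$R\ge d\sqrt{A\ell},\quad \lambda R\le A^{-1/2},\quad \max\{18R\sqrt d,\ 8d/\lambda\}\le e^{2\ell},\quad NT\le e^{4\ell},\quad 16/s\le e^\ell.\tag{5}$$

We run the algorithm on $\bar f$, with ties broken uniformly at random. Step 2 shows that values outside $K$ are almost surely distinct. This run therefore agrees with the run on $f$ until the first successful generation has been drawn.

Fix $x\in K$ and let $\bar x=(x+x_\star)/2$. Let $v_0=(x-x_\star)/2$, and let $v_1,\dots,v_d$ be the coordinate vectors scaled to length $e^{-L}/2$. By (1) and convexity, $\bar x\pm v_j\in K$ for $0\le j\le d$. For a state $(m,\Sigma)$ define
$$y=\Sigma^{-1/2}(\bar x-m),\qquad y_\star=\Sigma^{-1/2}(x_\star-m),\qquad \zeta_j=\Sigma^{-1/2}v_j,$$
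$$J=yy^\top+64^2\zeta_0\zeta_0^\top+\frac1d\sum_{j=1}^d\zeta_j\zeta_j^\top,\qquad \Phi=\operatorname{tr}J.$$
The potential is
$$V=\frac\Phi2+\frac{1+\beta}{\lambda}\big(\log\det\Sigma+6dL\big).$$
The choice $x=x_\star$ would suffice for Theorem 1. Other choices are needed for Theorem 2. To first order, one generation changes $V$ by $\eta U$, where
$$U=-\langle\hat g,y\rangle-\frac\lambda2\operatorname{tr}(\hat MJ)+(1+\beta)\operatorname{tr}\hat M .$$

**Proposition 4 (Population drift).** *In every state, $V\ge\Phi/4$. If $V\le16R^2$ and $p$ is the mass of $K$ under $\mathcal N(m,\Sigma)$, then*
$$\mathbb EU\le14\beta-\frac\theta{100}\mathbf 1\{p\le s/16\}.$$

**Step 1: The potential controls the state.** The AM–GM inequality gives
$$\det\Sigma^{-1}\le(\operatorname{tr}\Sigma^{-1}/d)^d\le(4e^{2L}\Phi)^d\le(e^{4L}\Phi)^d.$$
With $n=(1+\beta)d/\lambda$, this implies $V\ge\Phi/2+n(2L-\log\Phi)$. By (5), $\log\Phi\le\log(4n)+\Phi/(4n)\le2L+\Phi/(4n)$. Hence $V\ge\Phi/4$.

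Now suppose that $V\le16R^2$. Then $\Phi\le64R^2$, so $\operatorname{tr}\Sigma^{-1}\le256dR^2e^{2L}\le e^{6L}$. The definition of $V$ also gives $\log\det\Sigma\le10dL$. Consequently,
$$|y\pm\zeta_j|\le16R\sqrt d\quad(0\le j\le d),\qquad \|\Sigma\|\le e^{16dL}.\tag{6}$$

**Step 2: Ranking is a mixture of convex sets.** For a closed convex set $S$ and $z\in\mathbb R^d$, define
$$g_S=\mathbb E[\mathbf 1_S(Z)Z],\qquad M_S=\mathbb E[\mathbf 1_S(Z)(ZZ^\top-I)],\qquad D_S(z)=\langle g_S,z\rangle-\operatorname{tr}M_S.$$
The last quantity is the rate at which $S$ gains Gaussian mass when dilated about $z$. Indeed, (11) in Appendix A gives
$$D_S(z)=\frac{d}{dt}\gamma\big(z+e^t(S-z)\big)\Big|_{t=0}.$$
By Cauchy–Schwarz, $|D_S(z)|\le|z|+\sqrt{2d}$.

Let $h(z)=(f(m+\Sigma^{1/2}z)-f_\star)/\varepsilon$. For $a\ge0$ let $S_a=\{h\le e^a\}$ and $F(a)=\gamma(S_a)$, so that $F(0)=p$. Since $h$ is convex and $h(y_\star)=0$, we have $S_{a+t}\subseteq y_\star+e^t(S_a-y_\star)$ for $t\ge0$. Thus $F$ is Lipschitz on $[0,\infty)$, and
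$$F'(a)\le D_{S_a}(y_\star)\qquad\text{for almost every }a.\tag{7}$$
In particular, $h(Z)$ has no atoms above $1$.

Let $u(z)$ be $N$ times the expected weight of the first sample given $Z_1=z$. If $z\notin S_0$, then $u(z)=\omega(F(\log h(z)))$. If $z\in S_0$, random tie-breaking gives $u(z)=u_0:=\int_0^1\omega(pq)\,dq\ge\omega(p)$. Therefore
$$u=\omega(1)+\int\mathbf 1_{S_a}\,\nu(da),\qquad \nu(da)=(u_0-\omega(p))\,\delta_0(da)+|\omega'(F(a))|F'(a)\,da,$$
where $\delta_0$ is the point mass at zero. The measure $\nu$ is nonnegative and has mass at most $2$.

By exchangeability, $\mathbb E\hat g=\mathbb E[u(Z)Z]$ and $\mathbb E\hat M=\mathbb E[u(Z)(ZZ^\top-I)]$. The constant $\omega(1)$ contributes nothing to either, so
$$g:=\mathbb E\hat g=\int g_{S_a}\,d\nu,\qquad M:=\mathbb E\hat M=\int M_{S_a}\,d\nu.\tag{8}$$
Write $D(z)=\langle g,z\rangle-\operatorname{tr}M=\int D_{S_a}(z)\,d\nu$. This is an affine function of $z$.

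**Step 3: Bounding the contraction.** The term $\operatorname{tr}(MJ)$ measures how fast the covariance update pushes the target away in the Mahalanobis norm. It is quadratic in $y$, whereas the gain from moving the mean is linear. The next lemma, proved in Appendix A, relates the two.

**Lemma 5 (Dilation inequality).** *Let $S$ be closed and convex, let $z\in S$, and let $b\ge1$ satisfy $e^{b^2/2}\ge|z|+\sqrt{2d}$. Then $D_S(z)\ge0$ and*
$$|M_Sz|\le b\big(D_S(z)-\operatorname{tr}M_S+7\big).$$

The points $y\pm\zeta_j$ belong to every $S_a$, and by (5) and (6) the lemma applies to them with $b=2\sqrt\ell$. Integrating against $\nu$ gives
$$|M(y\pm\zeta_j)|\le b\big(D(y\pm\zeta_j)-\operatorname{tr}M+14\big).$$
Average over the two signs. Since $D$ is affine, the triangle inequality bounds both $|My|$ and $|M\zeta_j|$ by $b\Gamma$, where $\Gamma=D(y)-\operatorname{tr}M+14$. By Cauchy–Schwarz and $\Phi\le64R^2$,
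$$\frac\lambda2|\operatorname{tr}(MJ)|\le\frac{\lambda b\Gamma}2\Big(|y|+64^2|\zeta_0|+\frac1d\sum_{j=1}^d|\zeta_j|\Big)\le\frac{\lambda b\Gamma}{2}\sqrt{(64^2+2)\Phi}\le\beta\Gamma.\tag{9}$$

**Step 4: Convexity forces progress.** The growth conditions enter only through the following lemma, proved in Appendix B.

**Lemma 6 (Spread).** *If $V\le16R^2$ and $X\sim\mathcal N(m,\Sigma)$, then some interval $[a_1,a_2]\subset[0,\infty)$ of length at most $12\Lambda$ contains $\log\bar f(X)$ with probability at least $1-s/16$.*

Suppose that $p\le s/16$. Removing the possible atom at zero gives $F(a_2)-F(a_1)\ge1-s/8$. Since $\int|\omega'|\le2$, Cauchy–Schwarz shows that
$$\int_{F(a_1)}^{F(a_2)}\sqrt{|\omega'|}\ \ge\ \sqrt s-\sqrt{2\cdot s/8}=\frac{\sqrt s}2.$$
By (7), the nonnegativity of $D_{S_a}(y_\star)$, and Cauchy–Schwarz again,
$$D(y_\star)\ge\int_{a_1}^{a_2}|\omega'(F)|(F')^2\ge\frac1{12\Lambda}\Big(\int_{a_1}^{a_2}\sqrt{|\omega'(F)|}\,F'\Big)^2\ge\frac\theta{48}.$$
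The point $y$ is the midpoint of $y_\star=y-\zeta_0$ and $y+\zeta_0$, and $D$ is nonnegative at both for every $p$. Hence
$$D(y)\ge\frac\theta{96}\mathbf 1\{p\le s/16\}.\tag{10}$$

**Step 5: The traces cancel.** Using $\langle g,y\rangle=D(y)+\operatorname{tr}M$ and (9),
$$\begin{aligned}\mathbb EU&\le-D(y)-\operatorname{tr}M+\beta\big(D(y)-\operatorname{tr}M+14\big)+(1+\beta)\operatorname{tr}M\\&=-(1-\beta)D(y)+14\beta.\end{aligned}$$
The cancellation is exact, which matters because $\operatorname{tr}M$ can have either sign. Together with (10) and $\beta\le1/25$, this proves Proposition 4. ∎

## 6 Discussion

Our results concern the basic covariance rule, and they leave the default implementation of CMA-ES open. That implementation adds evolution paths and step-size control, and moves the mean at rate one rather than about $1/d$. Our constants are far too large to guide practice. Theorem 2 gives a linear rate over a horizon of order $T/\delta$, and we do not claim almost sure convergence on an infinite horizon. Finally, convexity of $f$, as opposed to convexity of its sublevel sets, is used only to control $F$ in (7). Whether the theorems extend to quasiconvex functions is open.

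## Appendix A. The dilation inequality

**Proof of Lemma 5.**

**Step 1.** We construct a positive linear functional. Let $\varphi$ be smooth, with $\varphi$ and $\nabla\varphi$ growing at most exponentially. A change of variables gives
$$\int_{z+e^t(S-z)}\varphi\gamma=e^{td}\int_S(\varphi\gamma)\big(z+e^t(z'-z)\big)\,dz'.$$
By dominated convergence, the derivative at $t=0$ is
$$\mathcal L(\varphi)=\mathbb E\Big[\mathbf 1_S(Z)\Big(\langle\nabla\varphi(Z),Z-z\rangle+\varphi(Z)\big(d-\langle Z,Z-z\rangle\big)\Big)\Big].\tag{11}$$
Since $S$ is convex and contains $z$, the dilated sets increase with $t$. Hence $\mathcal L(\varphi)\ge0$ whenever $\varphi\ge0$. In particular, $D_S(z)=\mathcal L(1)\ge0$.

**Step 2.** We test $\mathcal L$ on an affine weight with a small correction. Let $v$ be a unit vector and let $\tau=\mathbb E[\mathbf 1_S(Z)(d+1-|Z|^2)Z]$, which does not depend on $z$. Substituting in (11) gives
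$$\mathcal L(\langle v,\cdot\rangle)=\langle v,M_Sz+\tau\rangle.$$
Shifting the Gaussian by $bv$ gives
$$\begin{aligned}\mathcal L(e^{b\langle v,\cdot\rangle})&=e^{b^2/2}\,\mathbb E\big[\mathbf 1_S(Z+bv)\big(d-|Z|^2+\langle Z,z-bv\rangle\big)\big]\\&\le e^{b^2/2}\big(\sqrt{2d}+|z|+b\big)\le2be^{b^2}.\end{aligned}$$
The function $b-\langle v,\cdot\rangle+b^{-1}e^{b\langle v,\cdot\rangle-b^2}$ is nonnegative, because $e^t\ge t$ for all real $t$. Applying $\mathcal L$ to it and maximizing over $v$ yields
$$|M_Sz+\tau|\le bD_S(z)+2.\tag{12}$$

**Step 3.** We eliminate $\tau$. Let $z_0$ be the point of $S$ closest to the origin. Since $|z_0|\le|z|$, inequality (12) also holds at $z_0$. Moreover $S\subseteq\{\langle\cdot,z_0\rangle\ge|z_0|^2\}$, so
$$\gamma(S)\le e^{-|z_0|^2/2}.\tag{13}$$
Cauchy–Schwarz gives $|g_S|\le\sqrt{\gamma(S)}$ and $\|M_S\|\le\sqrt{2\gamma(S)}$. As $te^{-t^2/4}\le1$, we get $\langle g_S,z_0\rangle\le1$ and $|M_Sz_0|\le2$. Therefore
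$$\begin{aligned}|M_Sz|&\le|M_Sz+\tau|+|M_Sz_0+\tau|+|M_Sz_0|\\&\le bD_S(z)+b(1-\operatorname{tr}M_S)+6.\end{aligned}$$
The lemma follows because $b\ge1$. ∎

## Appendix B. Spread of the objective

**Proof of Lemma 6.** Put $p_0=s/16\le1/8$.

Assume (G2). By (5) and (6),
$$\mathbb E|X-x_\star|^2\le\|\Sigma\|(|y_\star|^2+d)\le e^{20dL},$$
and $1/p_0\le e^L$. By Markov's inequality, $|X-x_\star|\le e^{11dL}$ with probability at least $1-p_0$. On this event $\log\bar f(X)\in[0,12kdL]$.

Assume (G1), and let $Q=|B(X-x_\star)|^2$. If $\mathbb EQ=0$, the interval $[0,\log\kappa]$ works. Otherwise, write $Q=\sum_iY_i^2$ with independent $Y_i\sim\mathcal N(\mu_i,\sigma_i^2)$. For $r>0$, the inequality $e^{-t}\le(1+2t)^{-1/2}$ gives
$$\mathbb Ee^{-rQ}=\prod_i\frac{\exp\big(-r\mu_i^2/(1+2r\sigma_i^2)\big)}{\sqrt{1+2r\sigma_i^2}}\le\prod_i\big(1+2r(\sigma_i^2+\mu_i^2)\big)^{-1/2}\le(1+2r\,\mathbb EQ)^{-1/2}.$$
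Taking $r=1/(t\,\mathbb EQ)$ gives the standard small-ball bound $\mathbb P(Q\le t\,\mathbb EQ)\le2\sqrt t$. With Markov's inequality, it follows that $Q/\mathbb EQ\in[p_0^2/16,\,2/p_0]$ with probability at least $1-p_0$. On this event, (G1) confines $\log\bar f(X)$ to a fixed interval of length at most $\log\kappa+\frac k2\log(32/p_0^3)\le3\Lambda$. ∎

## Appendix C. Convergence of the sampled algorithm

Theorem 1 follows from the next proposition, since $d\le R$ and $4e^{-\ell}\le\delta$. The constants $C$ below do not depend on $A$.

**Proposition 7.** *Take the assumptions of Theorem 1, with $|x_\star|\le d$ relaxed to $|x_\star|\le R$. Let $\sigma$ be the index of the first successful generation, and let $K_1=K\cap\mathbb B(x_\star,1)$. With probability at least $1-3e^{-\ell}$, we have $\sigma<T$ and*
$$|\Sigma_t^{-1/2}(x-x_\star)|\le R/2\qquad\text{for all }t\le\sigma\text{ and }x\in K_1.\tag{14}$$

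**Proof.** As in Section 5, we may run the algorithm on $\bar f$.

**Step 1.** We exclude unusually large samples. Call a generation *regular* if $|Z_i|^2\le24d\ell$ for all $i$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, each sample violates this with probability at most $e^{-5\ell}$. By (5), the first $T$ generations are all regular except with probability $e^{-\ell}$.

Let $\hat S=\frac1N\sum_iZ_iZ_i^\top$. For every $v$ we have $|\hat Mv|\le\frac1N\sum_i|Z_i||\langle Z_i,v\rangle|+|v|$. So in a regular generation
$$|\hat g|^2\le24d\ell,\qquad \|\hat M\|\le25d\ell,\qquad \hat M^2\preceq48d\ell(\hat S+I).\tag{15}$$

**Step 2.** We bound one increment. Fix $x\in K_1$, a state with $V\le16R^2$, and a regular generation. Primes denote the next state. Put $c=\eta\lambda$, so that $\|c\hat M\|\le1/4$.

For $|t|\le1/4$, condition (2) gives $\phi(t)\ge5/8$ and $|\phi(t)-1|\le3|t|/2$. Using $1/\phi=1-(\phi-1)+(\phi-1)^2/\phi$, the matrix $P=\phi(c\hat M)^{-1}$ satisfies
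$$0\prec P\preceq2I,\qquad P\preceq I-c\hat M+6c^2\hat M^2,\qquad (P-I)^2\preceq9c^2\hat M^2.$$
In particular, the algorithm does not halt.

The new squared norms are $|y'|^2=(y-\eta\hat g)^\top P(y-\eta\hat g)$ and $|\zeta_j'|^2=\zeta_j^\top P\zeta_j$. Also $2\eta|\hat g^\top(P-I)y|\le\eta^2|\hat g|^2+9c^2|\hat My|^2$. Together with $\log\phi\le\phi-1$, this gives
$$\Phi'\le\Phi-2\eta\langle\hat g,y\rangle-c\operatorname{tr}(\hat MJ)+3\eta^2|\hat g|^2+15c^2\operatorname{tr}(\hat M^2J),$$
$$\log\det\Sigma'\le\log\det\Sigma+c\operatorname{tr}\hat M+2c^2\operatorname{tr}\hat M^2.$$
Let $H=\lambda^2J+\lambda I$, so that $\operatorname{tr}H\le64\lambda^2R^2+\lambda d\le1$. By (15) and $\eta d\ell=\theta/A$,
$$V'-V\le\eta U+\eta^2\Big(\tfrac32|\hat g|^2+8\operatorname{tr}(\hat M^2H)\Big)\le\eta\Delta,\tag{16}$$
where
$$\Delta=U+\frac{420\,\theta}A\big(1+\operatorname{tr}(\hat SH)\big).$$

**Step 3.** We bound an exponential moment of $\Delta$, without conditioning on regularity. We use the following facts about the subexponential norm (Vershynin, 2018, Section 2.7):

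* $\|\langle Z,v\rangle\|_{\psi_1}\le C|v|$, and $\|Z^\top QZ\|_{\psi_1}\le C\operatorname{tr}Q$ for $Q\succeq0$.
* If $\|Y\|_{\psi_1}\le r$, then $\log\mathbb Ee^{tY}\le t\,\mathbb EY+Ct^2r^2$ for $|t|\le1/(Cr)$.

Whatever the ranking,
$$|U|\le\frac1N\sum_i\Big(|\langle Z_i,y\rangle|+\lambda(Z_i^\top JZ_i+\Phi)+2(|Z_i|^2+d)\Big).$$
Hence $\|\Delta\|_{\psi_1}\le C(|y|+\lambda\Phi+d)\le CR$.

Set $\alpha=3d\ell/R^2$, so that $\alpha\eta=3\theta/(AR^2)$. Then $\log\mathbb Ee^{\alpha\eta\Delta}\le\alpha\eta(\mathbb EU+C\theta/A)$. Choose $A$ so large that $14\beta+C\theta/A\le\theta/200$, and let $\xi=\eta\theta/200$. Proposition 4 now gives
$$\mathbb E\exp\Big(\alpha\big(\eta\Delta+\xi-2\xi\mathbf 1\{p>s/16\}\big)\Big)\le1.$$
Multiply these factors over the generations, stopping when $V_t>16R^2$ or the algorithm halts. The product is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-\alpha R^2}=e^{-3d\ell}$,
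$$\eta\sum_{i<t}\Delta_i+\xi t\le R^2+2\xi n_t\tag{17}$$
for all $t$ up to and including the stopping time. Here $n_t$ counts the generations $i<t$ with $p_i>s/16$.

Each counted generation is successful with conditional probability at least $s/16$. So, except with probability $e^{-\ell}$, we have $n_t\le16\ell/s$ for all $t\le\sigma$, and then $2\xi n_t\le1$.

**Step 4.** We make the bound uniform in $x$. Let $K_0=K_1-x_\star$. Choose a maximal $1/2$-separated set $\mathcal E\subseteq K_0$ in the norm whose unit ball is $\operatorname{conv}(K_0\cup-K_0)$. Comparing volumes gives $|\mathcal E|\le5^d$.

Every point of $K_0$ is a point of $\mathcal E$ plus half of a point of that unit ball. Hence, for every matrix $Q$,
$$\sup_{v\in K_0}|Qv|\le2\max_{v\in\mathcal E}|Qv|.\tag{18}$$
By a union bound, (17) holds for all $x\in x_\star+\mathcal E$, except with probability $5^de^{-3d\ell}\le e^{-\ell}$.

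**Step 5.** We conclude outside the three exceptional events. Let $x\in x_\star+\mathcal E$. Initially $\Phi_0\le(R+1)^2+64^2+1\le2R^2$, so $V_0\le13R^2$. By induction on $t$, inequalities (16) and (17) give
$$V_t+\xi t\le15R^2\qquad\text{for all }t\le\min\{\sigma,T\}.$$
Since $V_t\ge0$,
$$\min\{\sigma,T\}\le\frac{15R^2}{\xi}=\frac{3000A^2d^3L^2\ell^2}{\theta^4}<T.$$
Thus $\sigma<T$. For $t\le\sigma$ we also have $64^2|\zeta_0|^2\le\Phi_t\le64R^2$, so $|\Sigma_t^{-1/2}(x-x_\star)|=2|\zeta_0|\le R/4$. Now (18) gives (14). ∎

## Appendix D. The linear rate

**Proof of Theorem 2.** We divide a single run into stages, for the analysis only. Let $\rho_j=e^{-jL/2}$ and $K^j=\{f\le f_\star+\rho_j^k\}$, so that
$$\mathbb B(x_\star,\rho_j/\kappa)\subseteq K^j\subseteq\mathbb B(x_\star,\rho_j).$$
Call a state *ready for stage $j$* if
$$|\Sigma^{-1/2}(x_\star-m)|\le R\qquad\text{and}\qquad \rho_j^2I\preceq\Sigma\preceq(e^L\rho_j/\kappa)^2I.$$
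The assumption on $L$ gives $\kappa e^{5\ell}\le e^{L/2}$. In particular, the initial state is ready for stage 1. Put $t_0=0$, and let $t_j$ be the first time $t\ge t_{j-1}$ at which $\mathcal N(m_t,\Sigma_t)$ gives $K^j$ mass greater than $e^{-5\ell}$.

**Step 1.** A stage that starts ready ends quickly. Condition on the past at the stopping time $t_{j-1}$, and suppose that the state is ready for stage $j$. In the coordinates that make this Gaussian standard, $K^j$ lies between the balls of radii $e^{-L}$ and $1$ about $x_\star$. Condition (G1) holds with $\varepsilon=\rho_j^k$, and it is affine invariant. So Proposition 7 applies with $K_1=K^j$.

The probability that one of the next $T$ generations hits $K^j$ while its mass is at most $e^{-5\ell}$ is at most $NTe^{-5\ell}\le e^{-\ell}$. Therefore, except with conditional probability $4e^{-\ell}\le\delta$, the first generation $\sigma_j\ge t_{j-1}$ that hits $K^j$ satisfies $t_j\le\sigma_j<t_{j-1}+T$, and (14) holds on $K^j$ at time $t_j$.

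**Step 2.** The state $(m,\Sigma)$ at time $t_j$ is then ready for stage $j+1$. There are three conditions to check.

* Applying (14) to $\mathbb B(x_\star,\rho_j/\kappa)$ gives $\Sigma\succeq(\rho_j/(\kappa R))^2I\succeq\rho_{j+1}^2I$.
* A slab of width $2\rho_j$ orthogonal to the top eigenvector of $\Sigma$ has mass at most $\rho_j/\|\Sigma\|^{1/2}$. One such slab contains $K^j$, so $\|\Sigma\|^{1/2}\le e^{5\ell}\rho_j\le e^L\rho_{j+1}/\kappa$.
* By (13), some $x\in K^j$ satisfies $|\Sigma^{-1/2}(x-m)|\le\sqrt{10\ell}\le R/2$. With (14), this gives $|\Sigma^{-1/2}(x_\star-m)|\le R$.

**Step 3.** We sum over stages. By a union bound, with probability at least $1-j\delta$ the first $j$ stages all behave as above. Then $t_j\le\sigma_j<jT$. Generation $\sigma_j$ contains a sample within $\rho_j$ of $x_\star$, and $|m_{t_j}-x_\star|\le Re^{5\ell}\rho_j\le e^L\rho_j$. ∎

## Appendix E. The lower bound

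**Proof of Proposition 3.** Let $L=\log(1/\varepsilon)\ge1$, $c=\eta\lambda$ and $a_0=10^{-4}$. We again run the algorithm on $\bar f$. The representation (8) holds for all learning rates, and each $S_a$ is now a polytope with $2d$ facets.

**Step 1.** Selection shrinks the volume slowly. We use Nazarov's prism argument (see Klivans et al., 2008). Let $S$ be a polytope with $2d$ facets $E_i\subseteq\{\langle n_i,\cdot\rangle=b_i\}$, where $n_i$ are the outer unit normals, and let $\gamma_i=\int_{E_i}\gamma$. The divergence theorem applied to $z\gamma(z)$ gives $-\operatorname{tr}M_S=\sum_ib_i\gamma_i$.

Let $r=\sqrt{2\log(2d)}\ge1$. The prisms $E_i+[0,\infty)n_i$ have disjoint interiors. If $0\le b_i\le r$, the $i$th prism has Gaussian mass
$$\gamma_i\int_0^\infty e^{-b_it-t^2/2}\,dt\ge\frac{\gamma_i}{5r}.$$
These facets therefore contribute at most $5r^2$ in total. A facet with $b_i>r$ contributes at most $b_ie^{-b_i^2/2}\le r/(2d)$, and one with $b_i<0$ contributes a nonpositive amount. So $-\operatorname{tr}M_S\le12\log(2d)$. By (8), $-\operatorname{tr}M\le24\log(2d)$ in every state.

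**Step 2.** The determinant stays large. For both updates, $\operatorname{tr}\log\phi(c\hat M)\ge c\operatorname{tr}\hat M-c^2\operatorname{tr}\hat M^2$. For $\phi(x)=1+x$ this uses $c\hat M\succeq-I/2$. Since $|w_i|\le1/N$, Jensen's inequality gives $\mathbb E(\operatorname{tr}\hat M)^2\le2d$ and $\mathbb E\operatorname{tr}\hat M^2\le2d^2$. By Step 1 and Doob's $L^2$ inequality,
$$\mathbb E\max_{0\le t\le T}(-\log\det\Sigma_t)\le24cT\log(2d)+2c\sqrt{2dT}+2c^2d^2T\le(28a_0+4\sqrt{a_0})\,dL.$$
The maximum is nonnegative. By Markov's inequality, $\det\Sigma_t\ge e^{-dL}$ for all $t\le T$, except with probability $28a_0+4\sqrt{a_0}$.

**Step 3.** A wide Gaussian misses the target. The set $K$ has volume $(2\varepsilon)^d$. When $\det\Sigma_t\ge e^{-dL}$, a sample lies in $K$ with probability at most
$$(2\varepsilon)^d(2\pi)^{-d/2}e^{dL/2}\le e^{-dL/2}.$$
Summing over the samples gives at most $NTe^{-dL/2}\le2a_0(dL)^3e^{-dL/2}\le22a_0$. The total probability of a success is therefore at most $50a_0+4\sqrt{a_0}<1/10$. ∎
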